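\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Entropy of arbitrarily sampled fBm]{Entropy and prediction errors of arbitrarily sampled fractional Brownian motion as functions of the Hurst index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let a fractional Brownian motion be observed on an arbitrary closed set of times that contains the origin and at least one more point. We prove that its conditional variance at any other time, divided by the $2H$-th power of the corresponding Brownian conditional variance, strictly increases in the Hurst index $H$ on $(0,1/2]$ and strictly decreases on $[1/2,1)$. The estimates are explicit and do not depend on the set. The same behavior follows for the entropy of $n\ge2$ normalized consecutive increments over any grid, and for the entropy rate of fractional Gaussian noise. On $(0,1/2]$ the entropy of the increments is also strictly concave. The monotonicity conjectured by Malyarenko, Mishura, Ralchenko and Shklyar is the particular case of the equidistant grid.
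\end{abstract}

\subjclass{60G22, 60G15, 60G25, 94A17}
\keywords{Fractional Brownian motion, Hurst index, entropy, entropy rate, prediction, interpolation, irregular sampling}

\maketitle

\section{Introduction}

The entropy of a nondegenerate $n$-dimensional Gaussian vector $\xi$ with covariance matrix $\Sigma$ equals
\begin{equation}\label{eq:entropy}
\mathbf H(\xi)=\frac n2\bigl(1+\log(2\pi)\bigr)+\frac12\log\det\Sigma,
\end{equation}
see \cite[Theorem 8.4.1]{CT}. For fixed variances it is largest when the components are independent. Hence the normalized increments of a fractional Brownian motion (fBm) $B^H$ have maximal entropy at $H=1/2$, and one expects the entropy to fall steadily as $H$ moves away from this value.

For fractional Gaussian noise, that is, for the increments over the grid $0,1,\dots,n$, this was conjectured by Malyarenko, Mishura, Ralchenko and Shklyar \cite{MMRS}. They proved it for $n=2,3$, and for general $n$ they established the same behavior for two explicit functionals that replace the determinant. The question is recorded as open in \cite{BMR25}. The dependence of the entropy rate on $H$ was examined in \cite{FR,MMRS}, and projection coefficients and norms of projections on the integer grid were studied in \cite{BMR24,MRS}. Explicit predictors are known when a whole interval is observed \cite{GN,NP}, but these formulas do not cover a general set of observation times.

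We show that the phenomenon does not need an equidistant grid, and that it is present in every single conditional variance. Let $S\subset\R$ be any closed set that contains $0$ and at least one more point, and let $t\notin S$. Our main result, Theorem~\ref{th:main}, states that the ratio
\[
\frac{\var[B^H_t\mid B^H_s,\ s\in S]}{\bigl(\var[B^{1/2}_t\mid B^{1/2}_s,\ s\in S]\bigr)^{2H}}
\]
strictly increases on $(0,1/2]$ and strictly decreases on $[1/2,1)$, with estimates that are uniform in $t$ and $S$. The denominator makes the ratio independent of the unit of time. The set $S$ may be infinite and may lie on both sides of $t$, so both prediction and interpolation are covered. We deduce the monotonicity of the entropy of $n\ge2$ normalized increments over an arbitrary grid, which contains the conjecture of \cite{MMRS}, and the strict monotonicity of the entropy rate. We also prove that the entropy is strictly concave on $(0,1/2]$ for every such grid. Concavity on $(1/2,1)$ is left open.

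The two halves of the interval require different arguments. For $H<1/2$ the best predictor is a convex combination of the observed values, so pointwise inequalities for covariances suffice. For $H>1/2$ the coefficients can have both signs, even when the predictor is written in terms of increments. Here we express the derivative in $H$ as a quadratic form and prove that its kernel is positive definite on the whole line. The main tool is the analytic continuation of a covariance into a strip.

In Section~\ref{sec:2} we reduce the problem to prediction from the past and compute the derivative in $H$. Sections~\ref{sec:3} and~\ref{sec:4} estimate this derivative for $H<1/2$ and $H>1/2$. Section~\ref{sec:5} contains the main theorem and its consequences for the entropy and the entropy rate. Two auxiliary lemmas are proved in the Appendix.

\section{Conditional variances of fractional Brownian motion}\label{sec:2}

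\subsection{Normalized conditional variance}
Let $B^H=\{B^H_t,\ t\in\R\}$, $H\in(0,1)$, be the centered Gaussian process with
\[
\E B^H_tB^H_s=\tfrac12\bigl(|t|^{2H}+|s|^{2H}-|t-s|^{2H}\bigr).
\]
Throughout the paper
\[
\alpha=2H,\qquad \beta=2H-1,\qquad a=1-H.
\]
A kernel is called positive definite if all its finite matrices are nonnegative definite.

Let $S\subset\R$ be closed, $0\in S$ and $t\notin S$. Denote by $t_-<t<t_+$ the nearest points of $S$ on the two sides of $t$, with $t_\pm=\pm\infty$ if there is no such point. Put
\[
v_H(t\mid S)=\var[B^H_t\mid B^H_s,\ s\in S],\qquad
\delta(t,S)=\Bigl(\frac1{t-t_-}+\frac1{t_+-t}\Bigr)^{-1},
\]
and
\begin{equation}\label{eq:rq}
r_H(t\mid S)=\frac{v_H(t\mid S)}{\delta(t,S)^{2H}},\qquad q_H(t\mid S)=1-r_H(t\mid S).
\end{equation}
If $t>\max S$, then $q_H(t\mid S)$ is the fraction of the variance of $B^H_t-B^H_{t_-}$ that is explained by the observations.

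\subsection{Reduction to prediction from the past}
The next lemma rests on the known projective invariance of fBm, see e.g.\ \cite{JNO}.

\begin{lemma}\label{l:red}
There is a closed set $S_0$ with $0\in S_0\subset(-\infty,0]$, independent of $H$ and of the same cardinality as $S$, such that $r_H(t\mid S)=v_H(1\mid S_0)$ for all $H$. Consequently,
\begin{equation}\label{eq:bounds}
0<\frac{\Gamma(\frac32-H)}{\Gamma(H+\frac12)\Gamma(2-2H)}\le r_H(t\mid S)\le1.
\end{equation}
In particular, $r_{1/2}(t\mid S)=1$, that is, $\delta(t,S)=v_{1/2}(t\mid S)$.
\end{lemma}

\begin{proof}
The process $B^H$ is self-similar, has stationary increments, and its law is invariant under time reversal. Therefore $r_H(t\mid S)$ does not change if a map $x\mapsto\kappa(x-s_0)$ with $s_0\in S$, $\kappa\ne0$, is applied to both $t$ and $S$. This gives $S_0$ when one of $t_\pm$ is infinite.

Otherwise we may assume that $t_-<t<t_+=0$. A comparison of covariances shows that $\widetilde B_x=|x|^{2H}B^H_{-1/x}$, $\widetilde B_0=0$, is again an fBm. The set $\widetilde S=\{0\}\cup\{-1/s: s\in S,\ s\ne0\}$ is closed, and its maximum $1/|t_-|$ is less than $\tilde t=1/|t|$. Since $B^H_t=|t|^{2H}\widetilde B_{\tilde t}$, we have
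\[
v_H(t\mid S)=|t|^{4H}v_H(\tilde t\mid\widetilde S),\qquad
\delta(t,S)=t^2\Bigl(\frac1{|t|}-\frac1{|t_-|}\Bigr)=t^2\delta(\tilde t,\widetilde S).
\]
Thus $r_H(t\mid S)=r_H(\tilde t\mid\widetilde S)$, and the previous case applies.

Clearly, $v_H(1\mid S_0)\le\var B^H_1=1$. For the lower bound we follow \cite[Section~3]{MMRS}. If $W$ is the Wiener process in the Mandelbrot--van Ness representation of $B^H$, then $v_H(1\mid S_0)\ge\var[B^H_1\mid W_s,\ s\le0]$, and the latter variance is the constant in \eqref{eq:bounds}.
\end{proof}

By \eqref{eq:bounds}, the values of $B^H$ at distinct nonzero times have a nonsingular covariance matrix.

\subsection{Derivative with respect to $H$}\label{ss:der}
Until the end of Section~\ref{sec:4} we fix distinct real numbers $u_1,\dots,u_m$, $m\ge1$, and write
\[
q(H)=q_H\bigl(1\mid\{0,-e^{u_1},\dots,-e^{u_m}\}\bigr).
\]
As in \cite{NP}, we use the Lamperti transform $X(u)=e^{-Hu}B^H_{-e^u}$. It satisfies $\E X(u)X(u')=C(u-u')$ and $\E B^H_1X(u)=-k(u)$, where
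\begin{equation}\label{eq:Ck}
C(u)=\cosh Hu-\tfrac12\bigl|2\sinh\tfrac u2\bigr|^{\alpha},\qquad
k(u)=\tfrac12\bigl(2\cosh\tfrac u2\bigr)^{\alpha}-\cosh Hu.
\end{equation}
Both functions are even. The quantity $2e^{Hu}k(u)=(1+e^u)^\alpha-1-e^{\alpha u}$ has the sign of $H-\frac12$. For $H\ne\frac12$ we can therefore define
\begin{equation}\label{eq:DM}
D(u)=\frac{\partial_Hk(u)}{k(u)},\qquad
M(u,u')=C(u-u')\bigl(D(u)+D(u')\bigr)-\partial_HC(u-u').
\end{equation}

\begin{lemma}\label{l:der}
Let $H\ne\frac12$ and $\E[B^H_1\mid X(u_1),\dots,X(u_m)]=\sum_iw_iX(u_i)$. Then
\begin{gather}
q(H)=-\sum_iw_ik(u_i)=\sum_{i,j}w_iw_jC(u_i-u_j)>0,\label{eq:q}\\
q'(H)=\sum_{i,j}w_iw_jM(u_i,u_j).\label{eq:q'}
\end{gather}
\end{lemma}

\begin{proof}
Put $\mathbf C=(C(u_i-u_j))$ and $\mathbf k=(k(u_i))\ne0$. Then $\mathbf Cw=-\mathbf k$ and $q=\mathbf k^\top\mathbf C^{-1}\mathbf k$, which gives \eqref{eq:q}. Differentiation yields $q'=-2w^\top\partial_H\mathbf k-w^\top(\partial_H\mathbf C)w$. It remains to substitute $\partial_Hk(u_i)=-D(u_i)(\mathbf Cw)_i$.
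\end{proof}

\section{Prediction error as a function of $H$: the case $H<1/2$}\label{sec:3}

\begin{proposition}\label{p:small}
If $H\in(0,\frac12)$, then $q'(H)\le-(2\log2)\,q(H)^2$.
\end{proposition}

\begin{proof}
Let $u\ge0$ and $y=e^u\ge1$. The quantity $2e^{Hu}C(u)=1+y^\alpha-(y-1)^\alpha$ exceeds $1$. It is nondecreasing in $\alpha$, because $y^\alpha\log y\ge(y-1)^\alpha\log(y-1)$. Therefore
\begin{equation}\label{eq:Csmall}
C(u)\ge\tfrac12e^{-H|u|},\qquad \partial_H\log C(u)\ge-|u|,\qquad u\in\R.
\end{equation}
Next, $J=-2e^{Hu}k(u)=1+y^\alpha-(1+y)^\alpha$ belongs to $(0,1)$, and
\[
-\partial_HJ=2(1+y)^\alpha\log(1+y)-2y^\alpha\log y\ge2\log(1+1/y).
\]
Since $D(u)=-u+\partial_HJ/J$, we obtain for all $u\in\R$
\begin{equation}\label{eq:ksmall}
|k(u)|\le\tfrac12e^{-H|u|},\qquad
-D(u)\ge2\log\bigl(2\cosh\tfrac u2\bigr)\ge\max(|u|,2\log2).
\end{equation}
By \eqref{eq:Csmall} and \eqref{eq:ksmall},
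\[
\frac{M(u,u')}{C(u-u')}\le|u-u'|-\max(|u|,2\log2)-\max(|u'|,2\log2)\le0,
\]
and also $C(u-u')\ge2k(u)k(u')$. If $uu'\ge0$, then $|u-u'|\le\max(|u|,|u'|)$, so in this case
\[
M(u,u')\le-(2\log2)\,C(u-u')\le-(4\log2)\,k(u)k(u').
\]

All $w_i$ are nonnegative by Lemma~\ref{l:pos}. Write $q=\sum_iw_i|k(u_i)|=q_++q_-$, where $q_+$ collects the terms with $u_i\ge0$. Then \eqref{eq:q'} gives
\[
q'\le-(4\log2)(q_+^2+q_-^2)\le-(2\log2)\,q^2.\qedhere
\]
\end{proof}

\section{Prediction error as a function of $H$: the case $H>1/2$}\label{sec:4}

In this section $H\in(\frac12,1)$, so that $\beta\in(0,1)$ and $a\in(0,\frac12)$.

\begin{remark}
On the integer grid, the coefficients of the projection of an increment onto the preceding increments were conjectured and numerically observed to be positive, see \cite{BMR24,MRS}. On general grids this property fails. Let $\xi_1,\xi_2,\xi_3$ be the increments over consecutive intervals of lengths $\eta,1,\eta$. The coefficient of $\xi_1$ in $\E[\xi_3\mid\xi_1,\xi_2]$ has the sign of
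\[
\E\xi_1\xi_3-\E\xi_1\xi_2\,\E\xi_2\xi_3=\bigl(H(2H-1)-H^2\bigr)\eta^2+o(\eta^2),\qquad\eta\downarrow0,
\]
which is negative for small $\eta$. For this reason we estimate the form \eqref{eq:q'} for all real vectors $w$.
\end{remark}

\subsection{Analytic continuation of the function $D$}
Let $\Pi=\{u\in\mathbb C:|\im u|\le\pi\}$.

\begin{lemma}\label{l:strip}
The function $D$ extends to a continuous function on $\Pi$ that is analytic in the interior. Uniformly in $\Pi$,
\begin{equation}\label{eq:Das}
D(u)=u+\frac1H+O\bigl(|u|e^{-\beta\re u}\bigr),\qquad\re u\to+\infty.
\end{equation}
The function $\nu(b)=\frac1\pi\im D(b+i\pi)$, $b\in\R$, is odd, and
\begin{equation}\label{eq:nu}
0\le\nu(b)\le1,\qquad b>0.
\end{equation}
\end{lemma}

\begin{proof}
We have $\re\cosh\frac u2\ge0$ in $\Pi$. With the principal branch of the power, \eqref{eq:Ck} therefore extends $k$ and $\partial_Hk$ continuously to $\Pi$ and analytically to its interior. The extensions are even and commute with complex conjugation. For $u\in\Pi$ with $\re u\ge0$,
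\begin{equation}\label{eq:kf}
k(u)=\tfrac12e^{-au}\bigl(f(e^{-u})-e^{-\beta u}\bigr),\qquad
f(x)=\frac{(1+x)^\alpha-1}x=\alpha\int_0^1(1+sx)^\beta ds.
\end{equation}
Concavity of $\log\cos$ implies $\re z^\beta\ge(\re z)^\beta$ for $\re z\ge0$. Hence for $|x|\le1$
\[
\re f(x)\ge\alpha\int_0^1(1-s)^\beta ds=1,
\]
with strict inequality unless $x=-1$. On the other hand, $\re e^{-\beta u}\le1$, with strict inequality at $u=\pm i\pi$. Thus $k$ has no zeros in $\Pi$, and $D$ extends as claimed. The relations $D(-u)=D(u)$ and $D(\bar u)=\overline{D(u)}$ show that $\nu$ is odd. By \eqref{eq:kf},
\[
D(u)=u+\frac{\partial_Hf(e^{-u})+2ue^{-\beta u}}{f(e^{-u})-e^{-\beta u}}.
\]
Since $f(x)=2H+O(x)$ and $\partial_Hf(x)=2+O(x)$ as $x\to0$, we get \eqref{eq:Das}.

Now fix $b>0$ and put $y=e^b-1$ and $g=(1+y)^{1+\beta}-y^{1+\beta}\ge1$. A dot will denote differentiation in $\beta$. By \eqref{eq:kf},
\[
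k(b+i\pi)=\tfrac12e^{-Hb}e^{-i\pi a}\bigl(g-e^{-i\pi\beta}\bigr).
\]
Since $\partial_H=2\partial_\beta$, it follows that
\begin{equation}\label{eq:nuP}
\nu(b)=1+\frac2\pi\im\frac{\dot g+i\pi e^{-i\pi\beta}}{g-e^{-i\pi\beta}}
=1-\frac{2P}{g^2-2g\cos\pi\beta+1},
\end{equation}
where $P=1-g\cos\pi\beta+\frac1\pi\dot g\sin\pi\beta$.

At $\beta=0$ we have $g=1$ and $P=0$. Moreover, $\dot P=\frac1\pi(\ddot g+\pi^2g)\sin\pi\beta$, where
\[
\ddot g=(1+y)^{1+\beta}\log^2(1+y)-y^{1+\beta}\log^2y.
\]
If $y\ge1$, then $\ddot g\ge0$. If $y<1$, then $\ddot g\ge-y\log^2y\ge-4e^{-2}$. In both cases $\dot P\ge0$ on $[0,1]$. Hence $P\ge0$ and $\nu(b)\le1$.

Finally, the function
\[
\log g=(1+\beta)\log(1+y)+\log\Bigl(1-\bigl(\tfrac y{1+y}\bigr)^{1+\beta}\Bigr)
\]
is increasing and concave in $\beta$ and vanishes at $\beta=0$. Therefore $0\le\beta\dot g\le g\log g$, and
\[
g^2-2g\cos\pi\beta+1-2P=g^2-1-\tfrac2\pi\dot g\sin\pi\beta\ge g^2-1-2g\log g\ge0.
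\]
By \eqref{eq:nuP}, this means that $\nu(b)\ge0$.
\end{proof}

\subsection{Positive definiteness of the kernel $M$}
By \eqref{eq:Das}, $1-\nu(b)$ decays exponentially as $b\to+\infty$. Put
\begin{equation}\label{eq:omega}
\varepsilon=\int_0^\infty\bigl(1-\nu(b)^2\bigr)\,db,\qquad \omega(H)=\frac{1-2^{1-2H}}H.
\end{equation}
Put also $\chi(u)=u\coth\frac u2$, with $\chi(0)=2$.

\begin{lemma}\label{l:gram}
The kernel
\[
K(u,u')=D(u)+D(u')-\chi(u-u')-\frac2H-\varepsilon,\qquad u,u'\in\R,
\]
is positive definite, and $\varepsilon\ge\omega'(H)/\omega(H)>0$.
\end{lemma}

\begin{proof}
Denote $\theta_u(b)=\tanh\frac{b-u}2$. For $u\ne u'$ we have $1-\theta_u\theta_{u'}=(\theta_u-\theta_{u'})\coth\frac{u'-u}2$ and $\int_\R(\theta_u-\theta_{u'})\,db=2(u'-u)$. Hence, for all $u,u'$,
\begin{equation}\label{eq:chi}
\frac12\int_\R(1-\theta_u\theta_{u'})\,db=\chi(u-u').
\end{equation}
We claim that
\begin{equation}\label{eq:Drep}
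D(u)=\frac1H+\frac12\int_\R(1-\nu\theta_u)\,db,\qquad u\in\R.
\end{equation}
The function $z\mapsto D(z)/(4\sinh^2\frac{z-u}2)$ decays exponentially in $\Pi$. Its only pole there is $z=u$, with residue $\partial_uD(u)$. On the lines $z=b\pm i\pi$ the denominator equals $-4\cosh^2\frac{b-u}2$. The residue theorem gives
\[
\partial_uD(u)=\frac1{2\pi i}\int_\R\frac{D(b+i\pi)-D(b-i\pi)}{4\cosh^2\frac{b-u}2}\,db
=\int_\R\frac{\nu(b)\,db}{4\cosh^2\frac{b-u}2}.
\]
So the two sides of \eqref{eq:Drep} have the same derivative. By \eqref{eq:chi}, the right-hand side equals $\frac1H+\chi(u)-\frac12\int_\R(\nu-\theta_0)\theta_u\,db$. The function $\nu-\theta_0$ is odd and integrable, so this expression is $u+\frac1H+o(1)$ as $u\to+\infty$. Together with \eqref{eq:Das}, this proves \eqref{eq:Drep}.

Formulas \eqref{eq:chi} and \eqref{eq:Drep} imply
\[
K(u,u')=\frac12\int_\R(\theta_u-\nu)(\theta_{u'}-\nu)\,db,
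\]
which is a positive definite kernel.

By \eqref{eq:nu}, $1-\nu\theta_0\le(1-\theta_0)+(1-\nu^2)$ on $(0,\infty)$. Hence \eqref{eq:Drep} yields $D(0)\le\frac1H+2\log2+\varepsilon$. Since $k(0)=2^\beta-1$, we have $D(0)=2^{\beta+1}\log2/(2^\beta-1)$, and therefore
\[
\varepsilon\ge\frac{2\log2}{2^\beta-1}-\frac1H=\frac{\omega'(H)}{\omega(H)}.
\]
This number is positive, because $2\log2>1$ and $2^\beta-1\le\beta<H$.
\end{proof}

\begin{proposition}\label{p:large}
If $H\in(\frac12,1)$, then the kernel $M(u,u')-\varepsilon C(u-u')$ is positive definite, and
\[
\frac{q'(H)}{q(H)}\ge\frac{\omega'(H)}{\omega(H)}>0.
\]
\end{proposition}

\begin{proof}
By the definitions of $M$ and $K$,
\[
M(u,u')-\varepsilon C(u-u')=C(u-u')K(u,u')+\Phi(u-u'),
\]
where
\begin{equation}\label{eq:Phi}
\Phi(u)=\Bigl(\chi(u)+\frac2H\Bigr)C(u)-\partial_HC(u).
\end{equation}
The first summand is positive definite by Lemma~\ref{l:gram} and the Schur product theorem. The second is positive definite by Lemma~\ref{l:Phi}. Now \eqref{eq:q} and \eqref{eq:q'} give $q'\ge\varepsilon q$, and it remains to use the bound for $\varepsilon$.
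\end{proof}

\section{Conditional variance, entropy and entropy rate as functions of $H$}\label{sec:5}

\subsection{The main theorem}
Recall the notation \eqref{eq:rq} and \eqref{eq:omega}.

\begin{theorem}[Monotonicity of the normalized conditional variance]\label{th:main}
Let $S\subset\R$ be a closed set that contains $0$ and at least one more point, and let $t\notin S$. Then
\[
r_H(t\mid S)=\frac{v_H(t\mid S)}{v_{1/2}(t\mid S)^{2H}}
\]
strictly increases in $H\in(0,\frac12]$, equals $1$ at $H=\frac12$, and strictly decreases in $H\in[\frac12,1)$. More precisely, $q_H=q_H(t\mid S)$ is positive for $H\ne\frac12$, and
\begin{align}
\frac1{q_{H_2}}-\frac1{q_{H_1}}&\ge(2\log2)(H_2-H_1),&&0<H_1<H_2<\tfrac12,\label{eq:m1}\\
\frac{q_{H_2}}{q_{H_1}}&\ge\frac{\omega(H_2)}{\omega(H_1)}>1,&&\tfrac12<H_1<H_2<1.\label{eq:m2}
\end{align}
\end{theorem}

\begin{proof}
By Lemma~\ref{l:red}, we may assume that $t=1$ and $S\subset(-\infty,0]$. If $S$ is finite, the positivity of $q_H$ is contained in \eqref{eq:q}, and \eqref{eq:m1}, \eqref{eq:m2} follow by integration from Propositions~\ref{p:small} and~\ref{p:large}.

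If $S$ is infinite, choose finite sets $S_1\subset S_2\subset\dots\subset S$ whose union is dense in $S$, with $0\in S_1$ and $S_1\ne\{0\}$. The process $B^H$ is continuous in mean square, so the projections of $B^H_1$ onto the spans of $\{B^H_s,\ s\in S_l\}$ converge to $\E[B^H_1\mid B^H_s,\ s\in S]$. Thus $q_H(1\mid S_l)\uparrow q_H(1\mid S)$ for every $H$. The limit is positive for $H\ne\frac12$, and both estimates pass to the limit.

The strict monotonicity follows from \eqref{eq:m1}, \eqref{eq:m2} and $q_{1/2}=0$.
\end{proof}

\subsection{Entropy of the increments over an arbitrary grid}
For a grid $\tau=\{0=t_0<t_1<\dots<t_n\}$ put
\[
G^H_j=\frac{B^H_{t_j}-B^H_{t_{j-1}}}{(t_j-t_{j-1})^H},\qquad j=1,\dots,n,
\]
and let $\Sigma_\tau(H)$ be the covariance matrix of this vector. For $t_j=j$ it is the covariance matrix of fractional Gaussian noise considered in \cite{MMRS}.

\begin{theorem}[Monotonicity and concavity of the entropy]\label{th:ent}
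For every $n\ge2$ and every grid $\tau$ the following statements hold.
\begin{enumerate}[(i)]
\item The determinant $\det\Sigma_\tau(H)$ and the entropy $\mathbf H(G^H_1,\dots,G^H_n)$ strictly increase on $(0,\frac12]$ and strictly decrease on $[\frac12,1)$. The determinant tends to $(n+1)2^{-n}$ as $H\downarrow0$, equals $1$ at $H=\frac12$, and tends to $0$ as $H\uparrow1$.
\item The entropy is strictly concave on $(0,\frac12]$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ A covariance determinant is the product of successive conditional variances, so
\[
\det\Sigma_\tau(H)=\prod_{j=2}^nr_H\bigl(t_j\mid\{t_0,\dots,t_{j-1}\}\bigr).
\]
Theorem~\ref{th:main} applies to every factor, and \eqref{eq:entropy} transfers the result to the entropy. As $H\uparrow1$, all entries of $\Sigma_\tau(H)$ tend to $1$. As $H\downarrow0$, the matrix tends to the tridiagonal matrix with $1$ on the diagonal and $-\frac12$ next to it, whose determinant is $(n+1)2^{-n}$, see \cite[Section~2]{MMRS}.

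$(ii)$ Let $V=V(H)$ be the covariance matrix of the increments $B^H_{t_j}-B^H_{t_{j-1}}$. The functions $\log\det V$ and $\log\det\Sigma_\tau$ differ by a linear function of $H$. Fix $H<\frac12$. For $x=(x_0,\dots,x_n)$ put $\nabla x=(x_j-x_{j-1})_{j=1}^n$. The quadratic form $\Psi(x)=(\nabla x)^\top V^{-1}\nabla x$ does not change when a constant is added to all $x_j$, so it can be written as
\[
\Psi(x)=\sum_{0\le i<j\le n}c_{ij}(x_j-x_i)^2 .
\]
Put $c_{ji}=c_{ij}$. Fix $i$ and any $l\ne i$. The density of $(B^H_{t_j}-B^H_{t_l})_{j\ne l}$ is proportional to $e^{-\Psi(x)/2}$ with $x_l=0$. Hence $\sum_{j\ne i}c_{ij}>0$, and the conditional mean of the $i$th coordinate given the others is $\sum_{j\ne i}c_{ij}x_j/\sum_{j\ne i}c_{ij}$. The coefficients here sum to one, so Lemma~\ref{l:pos} shows that all $c_{ij}\ge0$.

Let $b_{ij}\in\R^n$ be the indicator vector of $\{i+1,\dots,j\}$. Then $V^{-1}=\sum_{i<j}c_{ij}b_{ij}b_{ij}^\top$. Put $e_{ij}=V^{1/2}b_{ij}$ and $A=V^{-1/2}V'V^{-1/2}$, where primes denote derivatives in $H$. We have $\sum_{i<j}c_{ij}e_{ij}e_{ij}^\top=I$. Since $b_{ij}^\top Vb_{ij}=(t_j-t_i)^{2H}$ is an exponential function of $H$,
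\[
b_{ij}^\top V''b_{ij}=\frac{(b_{ij}^\top V'b_{ij})^2}{b_{ij}^\top Vb_{ij}}
=\frac{(e_{ij}^\top Ae_{ij})^2}{|e_{ij}|^2}\le|Ae_{ij}|^2.
\]
Multiplying by $c_{ij}$ and summing, we get $\tr(V^{-1}V'')\le\tr A^2$. (This step is an infinitesimal form of the Ball--Barthe determinant inequality for decompositions of the identity, cf.\ \cite{Barthe}.) Therefore
\[
(\log\det V)''=\tr(V^{-1}V'')-\tr A^2\le0.
\]
The entropy is real analytic on $(0,1)$ and is not affine by $(i)$. So its second derivative has only isolated zeros, and the concavity is strict.
\end{proof}

\begin{remark}
It matters that the increments are consecutive. The correlation of $B^H_1$ and $B^H_3-B^H_2$ is negative for $H\in(0,\frac12)$ and tends to zero at both ends of this interval, so the entropy of this pair is not monotone there.
\end{remark}

\subsection{Conditional entropy and entropy rate}
Let $S\ni0$ be closed, and let $T$ be a finite nonempty set disjoint from $S$. Denote by $\widetilde{\mathbf H}_H(T\mid S)$ one half of the logarithm of the determinant of the conditional covariance matrix of $(B^H_t)_{t\in T}$ given $(B^H_s)_{s\in S}$. This is the conditional entropy without the additive constant in \eqref{eq:entropy}.

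\begin{corollary}
Each of the following functions of $H$ strictly increases on $(0,\frac12]$ and strictly decreases on $[\frac12,1)$:
\begin{enumerate}[(i)]
\item $\widetilde{\mathbf H}_H(T\mid S)-2H\,\widetilde{\mathbf H}_{1/2}(T\mid S)$, provided that $S\cup T$ has at least three points;
\item the one-step prediction error $\var[G^H_n\mid G^H_1,\dots,G^H_{n-1}]$, for any grid and any $n\ge2$;
\item the innovation variance and the entropy rate of fractional Gaussian noise.
\end{enumerate}
\end{corollary}

\begin{proof}
If $T=\{t_1,\dots,t_l\}$, the function in $(i)$ equals
\[
\frac12\sum_{j=1}^l\log r_H\bigl(t_j\mid S\cup\{t_1,\dots,t_{j-1}\}\bigr).
\]
Theorem~\ref{th:main} applies to all terms, except that the first one vanishes when $S=\{0\}$, and in that case $l\ge2$. The function in $(ii)$ is $r_H(t_n\mid\{t_0,\dots,t_{n-1}\})$. The innovation variance is $\sigma^2_{\rm inov}=r_H(1\mid\{0,-1,-2,\dots\})$, and the entropy rate equals $\frac12\log(2\pi e\,\sigma^2_{\rm inov})$, see \cite[Section~3]{MMRS}.
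\end{proof}

\appendix
\section{Auxiliary results}

\subsection{Nonnegativity of the prediction coefficients for $H<1/2$}
The following property is known. It reflects the fact that for $H<\frac12$ the covariance of fBm is proportional to the Green function of a symmetric stable process killed at the origin, see \cite{Eis,EK}. We include a direct proof by the minimum principle.

\begin{lemma}\label{l:pos}
Let $H\in(0,\frac12)$, let $S\subset\R$ be finite and nonempty, and let $t\in\R$. Let $p_s(t)$, $s\in S$, be the unique numbers with sum $1$ such that $B^H_t-\sum_{s\in S}p_s(t)B^H_s$ is uncorrelated with all $B^H_s-B^H_{s'}$, $s,s'\in S$. Then all $p_s(t)\ge0$.
\end{lemma}

\begin{proof}
Fix $s_0\in S$. By the normal equations, $p_s$ is a linear combination of a constant and the functions $|t-s_0|^\alpha-|t-s'|^\alpha$, $s'\in S$. Since $\alpha<1$, it is bounded and continuous. On $S$ it takes only the values $0$ and $1$.

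Consider the operator
\[
Lh(t)=\int_0^\infty\bigl(h(t+y)+h(t-y)-2h(t)\bigr)y^{-2-\alpha}\,dy.
\]
For $h(t)=|t|^\alpha$ and $t\ne0$, the substitution $y=|t|/x$ gives
\begin{align*}
|t|\,Lh(t)&=\int_0^\infty\bigl((x+1)^\alpha+|x-1|^\alpha-2x^\alpha\bigr)\,dx\\
&=\lim_{x\to\infty}\frac{(x+1)^{\alpha+1}+(x-1)^{\alpha+1}-2x^{\alpha+1}}{\alpha+1}=0.
\end{align*}
Hence, for $\eta>0$, the function $h_\eta(t)=p_s(t)+\eta|t-s_0|^\alpha$ satisfies $Lh_\eta=0$ outside $S$. It tends to $+\infty$ at infinity, so it attains its minimum. At a minimum point outside $S$ we would have $Lh_\eta>0$. Thus the minimum is attained on $S$, and $h_\eta\ge0$. It remains to let $\eta\downarrow0$.
\end{proof}

\subsection{A positive definite function}
The spectral density \eqref{eq:Chat} of the Lamperti transform is known, see \cite{NP}. We derive it in the form that is needed here.

\begin{lemma}\label{l:Phi}
For $H\in(\frac12,1)$, the kernel $\Phi(u-u')$ defined by \eqref{eq:Phi} is positive definite.
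\end{lemma}

\begin{proof}
Write $\widehat h(\lambda)=\int_\R h(u)e^{-i\lambda u}du$. The functions $C$, $\partial_uC$ and $\partial_HC$ are continuous and are $O((1+|u|)e^{-a|u|})$, locally uniformly in $H$. This justifies the operations with Fourier transforms below. As $\Phi$ is even, continuous and integrable, it suffices to show that $\widehat\Phi(\lambda)\ge0$ for $\lambda>0$. Put
\[
p=\sin\pi a,\quad c=\cos\pi a,\quad
\Delta=|\sin\pi(a+i\lambda)|^2=p^2+\sinh^2\pi\lambda,\quad
\xi=\frac{\sinh^2\pi\lambda}\Delta.
\]
The numbers $p$, $c$, $\xi$ belong to $(0,1)$.

\smallskip
\emph{Step 1: the transform of $C$.}
For $u>0$ we have $2C(u)=e^{-Hu}+e^{Hu}(1-(1-e^{-u})^\alpha)$. By analytic continuation from $\re\zeta>0$,
\[
\int_0^1x^{\zeta-1}\bigl(1-(1-x)^\alpha\bigr)dx=\frac1\zeta-\frac{\Gamma(\zeta)\Gamma(\alpha+1)}{\Gamma(\zeta+\alpha+1)},\qquad\re\zeta>-1,\ \zeta\ne0.
\]
Take $x=e^{-u}$ and $\zeta=-H+i\lambda$. The real parts of $1/\zeta$ and $1/(H+i\lambda)$ cancel, and the reflection formula gives
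\begin{equation}\label{eq:Chat}
\widehat C(\lambda)=-\re\frac{\Gamma(-H+i\lambda)\Gamma(2H+1)}{\Gamma(1+H+i\lambda)}=\frac{\pi pU}\Delta,
\end{equation}
where
\[
U=\frac{\Gamma(2H+1)\cosh\pi\lambda}{|\Gamma(1+H+i\lambda)|^2}
=U_0\cosh\pi\lambda\prod_{j\ge1}\Bigl(1+\frac{\lambda^2}{(j+H)^2}\Bigr),\qquad
U_0=\frac{\Gamma(2H+1)}{\Gamma(H+1)^2}.
\]

\smallskip
\emph{Step 2: bounds for $U$.}
We have
\[
0\le\partial_H\log U_0=2\sum_{j\ge1}\Bigl(\frac1{j+H}-\frac1{j+2H}\Bigr)\le\frac2{1+H}\le\frac1H,
\]
and $U_0=2$ at $H=1$. Hence $2H\le U_0\le2$. The infinite product in $U$ decreases in $H$. Comparing it termwise with $\cosh\pi\lambda=\prod_{j\ge1}(1+\lambda^2/(j-\frac12)^2)$, we obtain
\begin{equation}\label{eq:U}
H\cosh\pi\lambda\le\frac U2\le\cosh^2\pi\lambda,\qquad
\partial_H\log U\le\frac1H,\qquad
\partial_\lambda\log U\le2\pi\tanh\pi\lambda.
\end{equation}
Put $Z=-\lambda\,\partial_\lambda\log\widehat C$. By \eqref{eq:Chat} and \eqref{eq:U}, $Z\ge2\pi\lambda(\xi\coth\pi\lambda-\tanh\pi\lambda)$. We have $\xi\ge\tanh^2\pi\lambda$, and also $x\coth x\ge1$ and $x\tanh x\le\sinh^2x$ for $x>0$. Therefore
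\begin{equation}\label{eq:Z}
Z\ge0,\qquad Z\ge2(\xi-\sinh^2\pi\lambda).
\end{equation}

\smallskip
\emph{Step 3: the transform of $\Phi$.}
Differentiation of \eqref{eq:Ck} shows that
\[
\chi(u)C(u)=\frac uH\,\partial_uC(u)+R(u),\qquad R(u)=\frac{u\cosh(\beta u/2)}{\sinh(u/2)}.
\]
For $u>0$ we have $R(u)=u\sum_{j\ge0}(e^{-(j+a)u}+e^{-(j+1-a)u})$, whence
\[
\widehat R(\lambda)=2\re\sum_{j\in\mathbb Z}\frac1{(j+a+i\lambda)^2}
=\re\frac{2\pi^2}{\sin^2\pi(a+i\lambda)}=\frac{2\pi^2(1-2c^2\xi)}\Delta.
\]
The transform of $u\,\partial_uC$ is $-\partial_\lambda(\lambda\widehat C)=(Z-1)\widehat C$. Moreover, by \eqref{eq:Chat},
\[
-\partial_H\log\widehat C=\frac{\pi c}p(2\xi-1)-\partial_H\log U.
\]
Consequently,
\[
\widehat\Phi=\widehat C\Bigl(\frac1H-\partial_H\log U+\frac ZH+\frac{\pi c}p(2\xi-1)\Bigr)+\widehat R.
\]
We now use $\partial_H\log U\le1/H$, $U\ge2H$, $Z\ge0$, and the identity $1-2c^2\xi=p^2-c^2(2\xi-1)$. They give
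\begin{equation}\label{eq:final}
\frac\Delta{2\pi^2}\,\widehat\Phi\ge\frac{pZ}\pi+Y+p^2,\qquad Y=c(2\xi-1)\Bigl(\frac U2-c\Bigr).
\end{equation}

\smallskip
\emph{Step 4: the sign of the right-hand side of \eqref{eq:final}.}
First let $\xi\le\frac12$. By \eqref{eq:U} and the identity $\sinh^2\pi\lambda=p^2\xi/(1-\xi)$,
\[
-Y\le c(1-2\xi)(1-c+\sinh^2\pi\lambda)\le c(1-c)+p^2\xi=p^2\Bigl(\frac c{1+c}+\xi\Bigr)\le p^2.
\]
Since $Z\ge0$, we get $\widehat\Phi\ge0$.

Now let $\xi>\frac12$. If $U/2\ge c$, all terms in \eqref{eq:final} are nonnegative. Suppose that $U/2<c$. We shall use the elementary bounds $p\ge2a$ and $c\le1-a^2=H(1+a)$. By \eqref{eq:U}, $\cosh\pi\lambda<1+a$, so
\[
\sinh^2\pi\lambda<2a+a^2\le\pi a\le\frac{\pi p}2.
\]
Hence \eqref{eq:Z} implies
\[
\frac{pZ}\pi\ge\frac{2p}\pi\,\xi-p^2\ge a\xi-p^2.
\]
At the same time $0<2\xi-1\le\xi$ and $0<c-U/2\le1-H=a$, so $Y\ge-a\xi$. Thus $\widehat\Phi\ge0$ in this case too.
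\end{proof}

\end{document}
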